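# A short proof of the convergence rates of variance reduced extragradient for hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dvurechensky, Ebner, Schnebel, Shtern and Staudigl bounded the expected feasibility and optimality gaps of a loopless variance reduced extragradient method for two-level variational inequalities. We give a short, self-contained proof of their main theorem. The fluctuation of the Lyapunov function is affine in the test point, so one variance computation controls all the noise, and one inequality for tail sums yields both gap bounds. The proof also removes the terms of order $\beta_K^{-2}$, where $\beta_K$ is the regularization parameter. This improves the upper-level rate of the method from $O(K^{-(1-2\delta)})$ to the deterministic rate $O(K^{-(1-\delta)})$.

## 1 Introduction

A monotone variational inequality (VI) often has many solutions, and a second VI can be used to choose among them. Equilibrium selection, simple bilevel optimization and hierarchical games all have this form. When the operators are sums of many terms, variance reduction allows an algorithm to evaluate the full sums only occasionally. The purpose of this note is to simplify the analysis of such an algorithm.

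Let $\mathcal X$ be a Euclidean space. Given monotone operators $F_1,F_2:\mathcal X\to\mathcal X$ and convex functions $g_1,g_2:\mathcal X\to(-\infty,\infty]$, the problem is
$$
\text{find } x^*\in\mathcal S_2:=\operatorname{zer}(F_2+\partial g_2)\ \text{ with }\ \langle F_1(x^*),x-x^*\rangle+g_1(x)-g_1(x^*)\ge0\quad\forall x\in\mathcal S_2. \tag{P}
$$
Its solution set is denoted by $\mathcal S_1$.

### 1.1 Related works

**Variational inequalities.** The extragradient method is due to Korpelevich [6]. Alacaoglu and Malitsky [1] introduced its loopless variance reduced form. The Lyapunov function used below and its drift inequality come from their paper. To bound the expected gap, they return to a pathwise inequality and treat each source of noise with a lemma of Nemirovski, Juditsky, Lan and Shapiro [7] for exchanging a maximum and an expectation. Isolating noise that is linear in the test point is thus a known device. A recent instance for a primal-dual method is [8, Appendix A.5].

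**Hierarchical VIs.** With regularization of order $k^{-\delta}$, deterministic extragradient methods have rates $O(K^{-\delta})$ at the lower level and $O(K^{-(1-\delta)})$ at the upper level [4, 9]. Dvurechensky, Ebner, Schnebel, Shtern and Staudigl [3] extended the method and analysis of [1] to (P). Their main result, [3, Theorem 2.6], gives $O(K^{-\delta})$ and $O(K^{-(1-2\delta)})$ without bounded domains. Our use of the Attouch–Czarnecki condition [2] and our lower bounds on the optimality gap follow [3, 4].

The later paper [5] studies a different algorithm, a double-loop mirror prox method, again starting from a pathwise inequality with error terms. It bounds the expected energy and obtains sample complexity $O(N+\sqrt N\varepsilon^{-2})$ for $N$ summands under weak sharpness. We recover this complexity for the loopless method and claim no priority for it.

### 1.2 Outline of results and comparison

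We prove [3, Theorem 2.6] with the same algorithm, step sizes and gap functions, and with explicit coefficients that are no larger. The separate Bregman theorem of [3] is not considered.

The proof in [3] first establishes a drift inequality and deduces almost sure boundedness from the Robbins–Siegmund theorem. It then derives a second, pathwise recursion with four error sequences. These are estimated once for each gap, with four applications of the lemma of [7]. Two observations shorten this.

1. **The drift inequality suffices.** The difference between the Lyapunov function and its conditional expectation is affine in the test point. Its slope is a single martingale difference, which accounts for both the oracle and the random snapshot. No second recursion and no exchange lemma are needed.
2. **The noise needs to be estimated only once.** A sum with increasing weights $1/\beta_k$ is a nonnegative combination of unweighted tail sums. In [3], summation by parts is applied only to the energy terms. Applied to the whole sum, it reduces the optimality bound to the estimate already used for feasibility.

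Only second moments of the iterates enter the argument. This also avoids a step in [3, Appendix C] where a deterministic bound on the iterates is inferred from almost sure boundedness, an implication that does not hold in general. Remark 2.1 records how we read the hypotheses of [3].

## 2 Euclidean Setup

### 2.1 Preliminaries

Write $\mathcal D:=\operatorname{dom}g_1\cap\operatorname{dom}g_2$, let $\mathsf{NC}_{\mathcal S_2}$ be the normal cone of $\mathcal S_2$, and let $\operatorname{prox}_g(z):=\operatorname{argmin}_u\{g(u)+\frac12\|u-z\|^2\}$. For a positive nonincreasing sequence $(\beta_k)_{k\ge0}$, put
$$V_k:=\beta_kF_1+F_2,\qquad G_k:=\beta_kg_1+g_2 .$$

**Assumption 1.** The functions $g_i$ are proper, convex and lower semicontinuous, the operators $F_i$ are monotone and Lipschitz, and $\mathcal S_1\ne\emptyset$.

**Assumption 2.** The function $g_1$ is bounded on compact subsets of $\mathcal D$.

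**Assumption 3.** $\mathcal S_1=\operatorname{zer}(F_1+\partial g_1+\mathsf{NC}_{\mathcal S_2})$.

**Assumption 4.** There are stochastic oracles $V_k^\xi$, with $\xi\sim Q$, and constants $0<\mathcal L_k\le L$ such that for all $x,y\in\mathcal X$,
$$\mathbb E V_k^\xi(x)=V_k(x),\qquad \mathbb E\|V_k^\xi(x)-V_k^\xi(y)\|^2\le\mathcal L_k^2\|x-y\|^2 .$$

The paper [3] also assumes that $\mathcal D$ is closed and that the $F_i$ are finite sums. The proof below uses neither.

**Gap functions.** For $u\in\operatorname{dom}g_i$ let
$$H_i(x,u):=\langle F_i(u),x-u\rangle+g_i(x)-g_i(u).$$
The feasibility and optimality gaps over a test set $\mathcal U$ are
$$\Theta_{\rm Feas}(x|\mathcal U):=\sup_{u\in\mathcal U}H_2(x,u),\qquad \Theta_{\rm Opt}(x|\mathcal U\cap\mathcal S_2):=\sup_{u\in\mathcal U\cap\mathcal S_2}H_1(x,u).$$
Each $H_i(\cdot,u)$ is convex, and $H_2(\cdot,u)\ge0$ for $u\in\mathcal S_2$. Monotonicity gives
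$$H_i(x,u)\le-H_i(u,x)\qquad(x,u\in\operatorname{dom}g_i).\tag{2.1}$$

By Assumption 3, each $x^*\in\mathcal S_1$ lies in $\mathcal D$ and has a *multiplier*: a vector $p^*\in\mathsf{NC}_{\mathcal S_2}(x^*)$ with $-F_1(x^*)-p^*\in\partial g_1(x^*)$. For every $x$,
$$H_1(x,x^*)\ge-\langle p^*,x-x^*\rangle\ge-\|p^*\|\operatorname{dist}(x,\mathcal S_2).\tag{2.2}$$
The first step is the subgradient inequality. The second holds because $\langle p^*,x-x^*\rangle\le\langle p^*,x-v\rangle$ for all $v\in\mathcal S_2$.

For $\kappa>0$ and $\rho>1$, the set $\mathcal S_2$ is *$(\kappa,\rho)$-weakly sharp* if $H_2(x,v)\ge\frac\kappa\rho\operatorname{dist}(x,\mathcal S_2)^\rho$ for all $x\in\operatorname{dom}g_2$ and $v\in\mathcal S_2$.

### 2.2 Hierarchical extragradient with variance reduction

**Algorithm 1** ([3], with $\alpha=1-\theta$ as in their theorem). Fix $x_0=w_0\in\mathcal X$, $\theta\in(0,1]$, $\gamma\in(0,1)$ and step sizes $0<\tau_k\le\gamma\sqrt\theta/\mathcal L_k$. For $k=0,1,\dots$, draw $\xi_k\sim Q$ and $\eta_k\sim\operatorname{Bernoulli}(\theta)$, independently of each other and of the past, and set
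$$
\begin{aligned}
z_k&=(1-\theta)x_k+\theta w_k,\\
y_{k+1}&=\operatorname{prox}_{\tau_kG_k}\big(z_k-\tau_kV_k(w_k)\big),\\
e_k&=\tau_k\big(V_k^{\xi_k}(y_{k+1})-V_k^{\xi_k}(w_k)\big),\\
x_{k+1}&=\operatorname{prox}_{\tau_kG_k}\big(z_k-\tau_kV_k(w_k)-e_k\big),\\
w_{k+1}&=w_k+\eta_k(x_{k+1}-w_k).
\end{aligned}
$$
The output after $K$ steps is $\bar y^K:=T_K^{-1}\sum_{k<K}\tau_ky_{k+1}$, where $T_K:=\sum_{k<K}\tau_k$.

For $p$ in the range of $\mathsf{NC}_{\mathcal S_2}$, define
$$h(p):=\sup_{v\in\mathcal S_2,\ y\in\operatorname{dom}g_2}\{H_2(v,y)+\langle p,y\rangle\}-\sup_{v\in\mathcal S_2}\langle p,v\rangle .$$
Taking $y=v$ shows that $h(p)\ge0$.

**Assumption 5** (Attouch–Czarnecki condition). $\sum_{k\ge0}\tau_kh(\beta_kp)<\infty$ for every $p$ in the range of $\mathsf{NC}_{\mathcal S_2}$.

This range is a cone, so starting the sum at $k=1$, as in [3], gives the same condition.

**Remark 2.1.** Three hypotheses are taken in the form in which the proof in [3] uses them, although the printed statement is looser:

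- the oracle is Lipschitz in mean square (the squares are missing in [3, (2.2)]);
- the test set for the feasibility gap lies in $\operatorname{dom}g_1$ as well as in $\operatorname{dom}g_2$;
- the sequence $(\beta_k)$ is nonincreasing.

Appendix B shows that the theorem is false if any one of these is omitted. In addition, the random distance on the left of [3, (2.17)] needs an expectation. We prove that lower bound both pathwise and in expectation.

### 2.3 Analysis

Assumptions 1–5 are in force in the three lemmas below, and all proofs are in Appendix A. Let $\mathbb E_k$ denote integration over $(\xi_k,\eta_k)$ with the past held fixed. Thus $x_k,w_k,y_{k+1}$ are constants under $\mathbb E_k$, and no exceptional null set depending on the test point arises. Define
$$
\begin{aligned}
\mathcal E_k(u)&:=(1-\theta)\|x_k-u\|^2+\|w_k-u\|^2,\\
d_k&:=(1-\theta)\|x_k-y_{k+1}\|^2+\theta\|w_k-y_{k+1}\|^2,\\
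\Psi_k(u)&:=\langle V_k(y_{k+1}),y_{k+1}-u\rangle+G_k(y_{k+1})-G_k(u)\qquad(u\in\mathcal D).
\end{aligned}
$$
Since $y_{k+1}\in\mathcal D$, (2.1) gives
$$\Psi_k(u)=-H_2(u,y_{k+1})-\beta_kH_1(u,y_{k+1})\ge H_2(y_{k+1},u)+\beta_kH_1(y_{k+1},u).\tag{2.3}$$
With $s_k:=(1-\theta)(x_k-x_0)+(w_k-x_0)$, expanding the squares gives
$$\mathcal E_k(u)=\mathcal E_k(x_0)-2\langle s_k,u-x_0\rangle+(2-\theta)\|u-x_0\|^2.\tag{2.4}$$
The quadratic term is deterministic, so the noise interacts with $u$ only through $s_k$. The first lemma shows that the dissipation $d_k$ controls the variance of this vector.

**Lemma 2.1.** For all $k\ge0$ and $u\in\mathcal D$,
$$2\tau_k\Psi_k(u)\le\mathcal E_k(u)-\mathbb E_k\mathcal E_{k+1}(u)-(1-\gamma^2)d_k,\tag{2.5}$$
$$\mathbb E_k\|s_{k+1}-\mathbb E_ks_{k+1}\|^2\le3d_k.\tag{2.6}$$

Fix any $x^*\in\mathcal S_1$ with multiplier $p^*$, and put
$$h_k:=h(\beta_kp^*),\qquad R^2:=\|x^*-x_0\|^2+\sum_{k\ge0}\tau_kh_k,\qquad\sigma^2:=\frac{2R^2}{1-\gamma^2}.$$
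Testing (2.5) at $x^*$ bounds the total dissipation.

**Lemma 2.2.** We have $\sum_{k\ge0}\mathbb E d_k\le\sigma^2$. Moreover, $\mathbb E\,\mathcal E_k(x^*)\le\sigma^2$ and $\mathbb E\|y_{k+1}-x^*\|\le2\sigma$ for every $k$.

The next estimate serves both levels of (P).

**Lemma 2.3.** Let $\mathcal U\subset\mathcal D$ be nonempty and bounded, and let $r:=\sup_{u\in\mathcal U}\|u-x_0\|$. For $0\le j<K$,
$$\mathbb E\sup_{u\in\mathcal U}\sum_{k=j}^{K-1}\tau_k\Psi_k(u)\le\frac12\,\mathbb E\sup_{u\in\mathcal U}\mathcal E_j(u)+\sqrt3\,r\sigma.\tag{2.7}$$

**Theorem 2.4.** Let Assumptions 1–5 hold. Let $\mathcal U_1\subset\operatorname{dom}g_1$ and $\mathcal U_2\subset\mathcal D$ be compact, with $\mathcal U_i\cap\mathcal S_i\ne\emptyset$ for $i=1,2$. Put $r_1:=\sup_{u\in\mathcal U_1\cap\mathcal S_2}\|u-x_0\|$ and $r_2:=\sup_{u\in\mathcal U_2}\|u-x_0\|$. There are constants $C_1,C_2,B\ge0$ such that, for all $K\ge1$, Algorithm 1 satisfies
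$$\mathbb E\,\Theta_{\rm Feas}(\bar y^K|\mathcal U_2)\le W_K:=\frac{7r_2^2}{4T_K}+\frac{2R^2}{(1-\gamma^2)T_K}+C_2\frac{\sum_{k<K}\tau_k\beta_k}{T_K},\tag{2.8}$$
$$-B\,\mathbb E\operatorname{dist}(\bar y^K,\mathcal S_2)\le\mathbb E\,\Theta_{\rm Opt}(\bar y^K|\mathcal U_1\cap\mathcal S_2)\le\frac{C_1}{2T_K\beta_K}.\tag{2.9}$$
If $\mathcal S_2$ is $(\kappa,\rho)$-weakly sharp, then also
$$\mathbb E\,\Theta_{\rm Opt}(\bar y^K|\mathcal U_1\cap\mathcal S_2)\ge-B\Big(\frac\rho\kappa W_K\Big)^{1/\rho}.\tag{2.10}$$

The constants are given explicitly in the proof. They depend on $\theta$, $\gamma$, $(\tau_k)$ and $(\beta_k)$ only through $\sigma$.

Theorem 2.4 implies every assertion of [3, Theorem 2.6]. The bounds there are (2.8) and (2.10) with the larger coefficient $\frac7{2(1-\gamma)}$ in place of $\frac2{1-\gamma^2}$, and (2.9) with the additional terms
$$\frac{3r_1^2}{4T_K}+\frac{7R^2}{2(1-\gamma)T_K\beta_K^2}$$
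on the right. Removing these terms improves the rate for polynomial regularization.

**Proposition 2.5.** Let Assumptions 1–4 hold and let $\mathcal S_2$ be $(\kappa,\rho)$-weakly sharp. Take a constant step size and $\beta_k=a(k+b)^{-\delta}$, with $a,b>0$ and $1-1/\rho<\delta<1$. Then Assumption 5 holds, and the upper bounds in (2.8) and (2.9) are $O(K^{-\delta})$ and $O(K^{-(1-\delta)})$, respectively.

**Remark 2.2.** Suppose in addition that $\rho<2$, that $V_k$ has $N$ summands, and that an oracle call evaluates one of them. Choose $\tau_k=\gamma\sqrt\theta/L$ and $\beta_k=(1+\sqrt\theta k)^{-1/2}$. By (A.1) below and comparison with an integral, $\sigma$ is bounded uniformly in $\theta$. Both upper bounds are therefore $O((\sqrt\theta K)^{-1/2})$ once $\sqrt\theta K\ge1$. An iteration costs $2+\theta N$ evaluations on average. With $\theta=1/N$, both expected gaps are at most $\varepsilon\le1$ after $O(N+\sqrt N\varepsilon^{-2})$ expected evaluations, where $L$ and the other problem constants are treated as fixed.

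## A Proofs of Section 2

### A.1 Proof of Lemma 2.1

Write $w,y,x^+,e$ for $w_k,y_{k+1},x_{k+1},e_k$. Assumption 4 and the step size rule give
$$\mathbb E_ke=\tau_k\big(V_k(y)-V_k(w)\big),\qquad\mathbb E_k\|e\|^2\le\gamma^2\theta\|y-w\|^2\le\gamma^2d_k.$$
Put
$$q(u):=(1-\theta)\|x_k-u\|^2+\theta\|w-u\|^2,\qquad f(u):=q(u)+2\tau_k\big(\langle V_k(w),u\rangle+G_k(u)\big).$$
Since $q(u)-\|u-z_k\|^2$ is constant in $u$, the point $y$ minimizes $f$, and $x^+$ minimizes $f+2\langle e,\cdot\rangle$. Both functions are 2-strongly convex, so each exceeds its minimum by at least the squared distance to its minimizer. Hence
$$
\begin{aligned}
f(u)+2\langle e,u-y\rangle-\|x^+-u\|^2&\ge f(x^+)+2\langle e,x^+-y\rangle\\
&\ge f(y)+\|x^+-y\|^2+2\langle e,x^+-y\rangle\ \ge\ f(y)-\|e\|^2.
\end{aligned}
$$
Applying $\mathbb E_k$ and using $q(y)=d_k$, we obtain
$$2\tau_k\Psi_k(u)\le q(u)-\mathbb E_k\|x^+-u\|^2-(1-\gamma^2)d_k.$$
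Adding $(1-\theta)\|w-u\|^2$ to $q(u)$ gives $\mathcal E_k(u)$, and adding it to $\mathbb E_k\|x^+-u\|^2$ gives $\mathbb E_k\mathcal E_{k+1}(u)$. This proves (2.5).

Up to a vector that is constant under $\mathbb E_k$, the vector $s_{k+1}$ equals $(x^+-y)+(\eta_k-\theta)(x^+-w)$. The factor $\eta_k-\theta$ is centered and independent of $x^+$, so
$$\mathbb E_k\|s_{k+1}-\mathbb E_ks_{k+1}\|^2\le\mathbb E_k\|x^+-y\|^2+\theta(1-\theta)\,\mathbb E_k\|x^+-w\|^2.$$
The proximal map is nonexpansive, so $\mathbb E_k\|x^+-y\|^2\le\mathbb E_k\|e\|^2\le d_k$. It follows that
$$\theta\,\mathbb E_k\|x^+-w\|^2\le2\theta d_k+2\theta\|y-w\|^2\le2(1+\theta)d_k.$$
The variance is therefore at most $d_k+2(1-\theta^2)d_k\le3d_k$. ∎

### A.2 Proof of Lemma 2.2

By the equality in (2.3), followed by (2.1) and (2.2),
$$-\Psi_k(x^*)\le H_2(x^*,y_{k+1})+\beta_k\langle p^*,y_{k+1}-x^*\rangle\le h_k.$$
The last step uses $\sup_{v\in\mathcal S_2}\langle p^*,v\rangle=\langle p^*,x^*\rangle$. Insert this in (2.5) and take expectations. By induction on $K$,
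$$\mathbb E\,\mathcal E_K(x^*)+(1-\gamma^2)\sum_{k<K}\mathbb E d_k\le\mathcal E_0(x^*)+2\sum_{k<K}\tau_kh_k\le2R^2,$$
which gives the first two claims. For the third, convexity of $\|\cdot\|^2$ gives
$$\|y_{k+1}-x^*\|\le\|y_{k+1}-z_k\|+\|z_k-x^*\|\le\sqrt{d_k}+\sqrt{\mathcal E_k(x^*)},$$
and each of the last two terms has expectation at most $\sigma$. ∎

### A.3 Proof of Lemma 2.3

Let $m_k:=s_{k+1}-\mathbb E_ks_{k+1}$ and $n_k:=\mathcal E_{k+1}(x_0)-\mathbb E_k\mathcal E_{k+1}(x_0)$. By (2.4),
$$\mathcal E_{k+1}(u)-\mathbb E_k\mathcal E_{k+1}(u)=n_k-2\langle m_k,u-x_0\rangle.$$
Substitute this in (2.5), telescope, and drop the nonpositive terms. For all $u\in\mathcal U$,
$$2\sum_{k=j}^{K-1}\tau_k\Psi_k(u)\le\mathcal E_j(u)+\sum_{k=j}^{K-1}n_k+2r\,\Big\|\sum_{k=j}^{K-1}m_k\Big\|.$$
Each $n_k$ is integrable by Lemma 2.2 and has mean zero. The $m_k$ are martingale differences, so orthogonality, (2.6) and Lemma 2.2 give
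$$\mathbb E\Big\|\sum_{k=j}^{K-1}m_k\Big\|^2=\sum_{k=j}^{K-1}\mathbb E\|m_k\|^2\le3\sigma^2.$$
Take the supremum over $u$, then the expectation, and apply the Cauchy–Schwarz inequality. ∎

### A.4 Proof of Theorem 2.4

**The feasibility gap.** For $u\in\mathcal U_2$ and $y\in\mathcal D$, (2.2) gives
$$H_1(y,u)=H_1(x^*,u)+H_1(y,x^*)+\langle F_1(u)-F_1(x^*),y-x^*\rangle\ge-c_0-c_1\|y-x^*\|,$$
where
$$c_0:=\sup_{u\in\mathcal U_2}|H_1(x^*,u)|,\qquad c_1:=\sup_{u\in\mathcal U_2}\|F_1(u)-F_1(x^*)-p^*\|$$
are finite by Assumptions 1 and 2. Convexity of $H_2(\cdot,u)$ and (2.3) now yield
$$T_KH_2(\bar y^K,u)\le\sum_{k<K}\tau_k\Psi_k(u)+\sum_{k<K}\tau_k\beta_k\big(c_0+c_1\|y_{k+1}-x^*\|\big).$$
By Lemma 2.3 with $j=0$, the expected supremum of the first sum is at most $r_2^2+\sqrt3r_2\sigma\le\frac74r_2^2+\sigma^2$. Lemma 2.2 bounds the expectation of the second sum, and (2.8) follows with $C_2:=c_0+2c_1\sigma$.

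**The optimality gap.** Let $\mathcal U:=\mathcal U_1\cap\mathcal S_2\subset\mathcal D$. Since $\mathcal E_j(u)\le2\mathcal E_j(x^*)+4\|u-x^*\|^2$, Lemma 2.2 shows that the right side of (2.7) is at most $C_1/2$ for every $j$, where
$$C_1:=2\sigma^2+4\sup_{u\in\mathcal U}\|u-x^*\|^2+2\sqrt3\,r_1\sigma.$$
Put $\lambda_0:=1/\beta_0$ and $\lambda_j:=1/\beta_j-1/\beta_{j-1}\ge0$ for $j\ge1$. For $u\in\mathcal U$ we have $H_2(y_{k+1},u)\ge0$, so convexity and (2.3) give
$$T_KH_1(\bar y^K,u)\le\sum_{k<K}\frac{\tau_k}{\beta_k}\Psi_k(u)=\sum_{j<K}\lambda_j\sum_{k=j}^{K-1}\tau_k\Psi_k(u).$$
Apply Lemma 2.3 to each inner sum. Since $\sum_{j<K}\lambda_j=1/\beta_{K-1}\le1/\beta_K$, this proves the upper bound in (2.9).

**The lower bounds.** Choose a point of $\mathcal U_1\cap\mathcal S_1$ and let $B$ be the norm of one of its multipliers. By (2.2) at that point, on every sample path,
$$\Theta_{\rm Opt}(\bar y^K|\mathcal U_1\cap\mathcal S_2)\ge-B\operatorname{dist}(\bar y^K,\mathcal S_2).$$
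Taking expectations completes (2.9). Under weak sharpness, testing at a point of $\mathcal U_2\cap\mathcal S_2$ gives $\frac\kappa\rho\operatorname{dist}(\bar y^K,\mathcal S_2)^\rho\le\Theta_{\rm Feas}(\bar y^K|\mathcal U_2)$. By Jensen's inequality and (2.8), $\mathbb E\operatorname{dist}(\bar y^K,\mathcal S_2)\le(\rho W_K/\kappa)^{1/\rho}$, which proves (2.10). ∎

### A.5 Proof of Proposition 2.5

Let $v\in\mathcal S_2$, $y\in\operatorname{dom}g_2$ and $t=\operatorname{dist}(y,\mathcal S_2)$. Weak sharpness and (2.1) give $H_2(v,y)\le-\kappa t^\rho/\rho$. Also $\langle p,y\rangle\le\sup_{\mathcal S_2}\langle p,\cdot\rangle+\|p\|t$. With $\rho^*:=\rho/(\rho-1)$, we get
$$h(p)\le\sup_{t\ge0}\Big(\|p\|t-\frac\kappa\rho t^\rho\Big)=\frac{\kappa^{1-\rho^*}}{\rho^*}\|p\|^{\rho^*}.\tag{A.1}$$
Assumption 5 follows because $\delta\rho^*>1$. The rates follow from $T_K=\tau_0K$, $\sum_{k<K}\beta_k=O(K^{1-\delta})$ and $1/\beta_K=O(K^\delta)$. ∎

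## B The hypotheses in Remark 2.1 cannot be dropped

The following examples are not used in the proof. Each satisfies the assumptions as printed in [3], violates one item of Remark 2.1, and contradicts a bound of [3, Theorem 2.6]. In all three, $F_1=0$, $\theta=1$, $\mathcal L_k=1$, $\tau_k=\gamma=\frac12$ and $\mathcal S_1=\{0\}$.

**A first-moment oracle bound.** On $\mathbb R$, take $F_2=0$, $g_1=0$, $g_2(x)=x^2/2$, $\beta_k=1/(k+1)$ and $x_0=1$. Then $h(p)=p^2/2$. Let $V_k^\xi(x)=\xi x$, where $\mathbb E\xi=0$, $\mathbb E|\xi|=1$ and $\mathbb E\xi^2=\infty$. For $K=2$, the average $\bar y^K$ is a nonconstant affine function of $\xi_0$. Hence $\mathbb E\,\Theta_{\rm Feas}(\bar y^K|\{0\})=\frac12\mathbb E|\bar y^K|^2=\infty$.

**A test set not contained in $\operatorname{dom}g_1$.** On $\mathbb R^2$, let $F_2$ be the rotation by $\pi/2$, with an exact oracle. Let $g_1$ be the indicator of the horizontal axis, and $g_2$ the indicator of the closed unit disc $\mathcal U_2$. Then $h(p)=\|p\|$, so $\beta_k=2^{-k}$ is admissible. Starting from $x_0=(1,0)$, all iterates equal $x_0$. The feasibility gap is always $1$, whereas the asserted bound is $O(1/K)$.

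**A nonmonotone regularization sequence.** On $\mathbb R$, take $F_2=0$, $g_2=0$, $g_1(x)=x^2/2$, $x_0=1$, $\mathcal U_1=\{0\}$ and an exact oracle. Then $\mathcal S_2=\mathbb R$, and Assumption 5 is trivial. Let $\beta_k=1$ if $k$ is a power of $4$, and $\beta_k=2^{-k}$ otherwise. The iteration is $x_{k+1}=y_{k+1}=x_k/(1+\beta_k/2)$. For $K=4^n$ we get $\bar y^K\ge x_K\ge c(2/3)^n$, with $c>0$ independent of $n$. The optimality gap is thus at least $\frac{c^2}2(4/9)^n$, whereas the asserted bound is $O(4^{-n})$.
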